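# Simplicity, Suspense, and the Price of Ockham's Razor

Claude

*Autonomous unpublished manuscript*

### Abstract

K. Kelly showed that the convergent methods that best avoid reversals of opinion are the ones that obey his version of Ockham's razor. His accounting lets the scientist abandon an answer for free, provided that she suspends judgment. This paper determines what the razor costs, in the worst case, when such retractions are counted. If a problem with $k$ answers can be solved with $n$ retractions, then some Ockham solution makes at most $(k-1)+(k-1)^2+\cdots+(k-1)^n$, and in some such problems every Ockham solution can be made to retract the true answer that often. For $k\ge3$, an ordinal retraction bound of $\omega+\beta$ rises in the worst case to exactly the natural sum $\omega^{\omega^{k-2}}\oplus\beta$. With finitely many answers, a scientist who holds on to her last answer escapes the cost by accepting one extra reversal in a subproblem. Methods that respond only to the current information state have no such escape in general. In certain finite, non-Hausdorff problems with three answers, they retract exponentially often even if subproblems are ignored and a small constant fraction of $n$ needless reversals is allowed.

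## 0.1 Introduction

A scientist can give up a theory in two ways. She can *reverse* herself by adopting a rival, or she can announce that she no longer knows what to think. Either move is a *retraction*. Ockham's razor has been defended both as a way of minimizing reversals and as a way of minimizing retractions, and it is tempting to regard the choice between the two defenses as a matter of bookkeeping.

Kelly (2005) gives a very general defense of the first kind. He defines simplicity by the sequences of answers that nature can extract from any convergent scientist, and proves that the efficient methods are exactly the Ockham methods. When no answer is simplest, an Ockham method must suspend judgment, and the theory does not bill it for doing so (see his footnote 15). Can the theorem be improved so as to show that Ockham's advice is at least approximately economical in retractions as well?

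It cannot, and this essay measures the shortfall exactly. An unconstrained scientist pays for the *length* of the longest sequence that nature can force. An Ockham scientist may have to pay for the *number* of such sequences. The gap is exponential for finite retraction bounds, and it has an exact ordinal counterpart for infinite ones. Since the Ockham solutions are the efficient solutions, the conflict lies between the two aims themselves, and no redefinition of simplicity can remove it.

## 0.2 Some Earlier Measures of Efficiency

Counting changes of opinion goes back to Putnam (1965). Freivalds and Smith (1993) extended the count to ordinals. Schulte (1999) used it to constrain theory choice in the short run, and Luo and Schulte (2006) characterized ordinal bounds and optimal learners topologically for language identification. Kelly (2007) justified Ockham's razor by the number and timing of retractions, and Kelly and Mayo-Wilson (2010) extended that argument to stochastic methods. Those arguments concern specially structured problems and use other definitions of simplicity.

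The closest work is on the other side of the ledger. Kelly (2005) compares sequences of reversals in every subproblem. Genin and Kelly (2019) compare them for methods that are functions of the current information state, and they connect reversal optimality with patience among competing simple answers. That waiting can cost a retraction is evident in these accounts. I know of no earlier determination of how far such costs can accumulate.

Several tools below are borrowed. The description of forcible sequences by nested closures is sketched by Kelly (2005, §0.11), appears in a related form in Genin and Kelly (2019), and descends from Hausdorff's difference hierarchy. The ordinal calculations rest on Higman (1952) and on de Jongh and Parikh (1977). The last lower bound uses deletion codes (Levenshtein 1966), obtained by the usual greedy argument. The idea of a rattle that announces an undetermined event is Kelly's (2005, §0.15).

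## 0.3 The Rattling Emitter

Suppose that a machine will emit at most two particles, and you are asked how many it will emit in all. It holds three cartridges, which it tries in a known order. The first releases one particle at once and may release another at any later time. The second releases just one. The third releases two together.

The machine may idle forever before any trial. When it does try a cartridge, you hear a rattle. At the next moment the cartridge either misfires and is discarded, or else fires, in which case no other cartridge is ever tried (figure 1).

```
 0 --> rattle --> 0 --> rattle --> 0 --> rattle --> 0
         |                |                |
         v                v                v
         1 --> 2          1                2
```

Figure 1: The Rattling Emitter. The machine may rest forever at any numeral.

You could simply report the number of particles seen so far. That costs at most two retractions, and none if no particle appears.

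Now try following Kelly's razor. It permits an answer only if nature could force you to say that answer *and then* force you through anything else she can currently force. After a long silence you must say "zero", or you will fail to converge if the silence lasts. Then comes the first rattle. Nature can still force the sequence $(1,2)$. But she can no longer force $(0,1,2)$, for a scientist who waits one moment will see the first cartridge either fire or disappear. So "zero" is forbidden, and you drop it.

The cartridge misfires. After another long silence, you say "zero" again. At the second rattle, nature can force $(1)$ but not $(0,1)$, so you drop "zero" again. The third rattle has the same effect. You have now retracted the true answer three times without seeing a particle.

If there may be $n$ particles, load one cartridge for each nonempty, increasing sequence of running totals from $\{1,\dots,n\}$, longest first. Counting costs at most $n$ retractions. Obeying the razor costs $2^n-1$.

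## 0.4 The Game and Its Two Scores

A *problem* $P$ consists of a nonempty, first-countable topological space $\Omega$ of worlds and a partition of $\Omega$ into *answers*. Let $Q(w)$ be the answer true in $w$. A *state* is a nonempty open set. A *history* is a finite, weakly descending sequence of states beginning with $\Omega$. An *information sequence* for $w$ is an infinite such sequence that forms a neighborhood base at $w$.<sup>1</sup>

A *method* assigns an answer or "?" to each history. It is *memoryless* if its output depends only on the last state. It is a *solution* if it stabilizes to $Q(w)$ along every information sequence for every world $w$. The *subproblem* entered at a history is the restriction of the problem to the last state of that history. Outputs in the subproblem are counted from that stage onward.

To compare sequences of outputs, delete the question marks and merge adjacent repetitions. *Answer sequences* are always finite and reduced in this way, and $\sigma*\tau$ denotes concatenation followed by merging. Kelly's relation "$\sigma$ maps into $\tau$" then becomes the subsequence relation $\sigma\le\tau$. A solution is *efficient* if, in each subproblem, each of its output sequences maps into some output sequence of any given solution to that subproblem.

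Say that $\sigma$ is *demonic* at state $E$ if nature has a strategy, starting from $E$, for presenting an information sequence on which the scientist either fails to converge to the truth or produces some $\tau\ge\sigma$. Let $D(E)$ be the set of such sequences. It is closed downward under $\le$, and it can only shrink as $E$ shrinks. The demonic sequences of the problem are the members of $D(\Omega)$.

By Kelly's proposition 1, in a solvable problem answer $A$ is *Ockham* at $E$ just in case

$$A*\sigma\in D(E)\quad\text{for every }\sigma\in D(E).$$

An *Ockham solution* outputs only question marks and answers that are Ockham at the current state. Kelly's equivalence theorem identifies the Ockham solutions with the efficient ones. Lemma 1 in the Appendix verifies it under the present conventions.

Now for the second score. A method *retracts* when its previous output was an answer and its current output is anything else. It has *retraction bound* $\alpha$ if there is a *counter* that assigns ordinals $\le\alpha$ to histories, never increases, and decreases at each retraction. For finite $\alpha$, this just means that the method never retracts more than $\alpha$ times. Let $r(P)$ be the least retraction bound of a solution, and let $r_O(P)$ be the least retraction bound of an Ockham solution. Each is $\infty$ if no such bound exists.

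<sup>1</sup> This is how I read Kelly's requirement that nature supply complete information. His formal gloss asks only that the intersection of the states be nonempty and lie within an answer. But his discussion of verification presumes that every neighborhood of the actual world is eventually verified, as it is in his examples.

## 0.5 Length versus Number

The two scores depend on different features of the demonic sequences. All proofs are collected in the Appendix.

**Proposition 1 (Length versus Number)** *Let $P$ be solvable and have finitely many demonic sequences. Let $\ell$ be their greatest length, and let $s$ be the greatest number of them that share a first term. Then*

$$r(P)=\ell-1\qquad\text{and}\qquad r_O(P)\le s-1.$$

*Both bounds are achieved by memoryless solutions.*

The second estimate may look wasteful, since it allows nature to extract a retraction for every sequence she gives up. But she can do just that.

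**Proposition 2 (Finite Price Theorem)**

*(a) Let $L$ be a finite, nonempty, downward-closed set of answer sequences such that $A*L\subseteq L$ for some answer $A$. There is a solvable problem on a countable, compact, metrizable space in which $D(\Omega)=L$ and every Ockham solution can be made to retract the true answer $s-1=|L|/2-1$ times.*

*(b) Let $k\ge2$ and $n\ge1$ be finite. Among problems with at most $k$ answers and $r(P)\le n$, the greatest value of $r_O(P)$ is exactly*

$$(k-1)+(k-1)^2+\cdots+(k-1)^n.$$

So the razor is free in binary testing problems with finite retraction bounds, but a third answer raises the worst-case cost from $n$ to $2^{n+1}-2$.

The rattling emitter is the instance of (a) in which $L$ consists of the increasing sequences from $\{0,\dots,n\}$. It has the same demonic sequences, and hence the same initial simplicity ranking, as the ordinary problem of counting at most $n$ particles. One cannot detect the trouble by inspecting that ranking.

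The result also gives a new role to Kelly's *stacked* problems, in which every state has an Ockham answer. If such a problem satisfies the hypotheses of proposition 1, then always giving the Ockham answer solves it without suspensions. The outputs form a demonic sequence, so $r_O(P)=r(P)$.

## 0.6 The Transfinite Price

A retraction bound of $\omega$ is only slightly more generous than a finite one. It requires the scientist to announce, no later than her first retraction, how many more she may need. One might expect the razor to force only a larger announcement. In fact it can force a far larger ordinal, because nature may choose the cartridges as she goes.

Write $\theta_k=\omega^{\omega^{k-2}}$, and let $\oplus$ denote the natural (Hessenberg) sum of ordinals.

**Proposition 3 (Transfinite Price Theorem)** *Let $k\ge3$ be finite and let $\beta$ be any ordinal. Among problems with at most $k$ answers and $r(P)\le\omega+\beta$, the greatest value of $r_O(P)$ is exactly $\theta_k\oplus\beta$. It is attained on a metrizable space, which is countable if $\beta$ is.*

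Thus a bound of $\omega$ can become $\omega^\omega$ with three answers and $\omega^{\omega^2}$ with four. With infinitely many answers, even a single retraction can be inflated beyond any given countable ordinal.

**Proposition 4** *For each countable ordinal $\lambda$, there is a problem with countably many worlds and answers that has an Ockham solution and satisfies $r(P)\le1$ and $r_O(P)\ge\lambda$.*

## 0.7 A Way Out

Kelly's razor governs both the adoption of an answer and its retention. With finitely many answers, the entire price is due to the second function. Suppose that the scientist adopts only Ockham answers, but keeps her old answer until she is ready to adopt another.

**Proposition 5 (Holding On)** *If a problem with finitely many answers has a solution with retraction bound $\alpha$, then it has one with the same bound whose output sequences in the original problem are all demonic. In each subproblem, each output sequence of this solution is demonic there after deletion of at most its first term.*

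So the retractions in propositions 2 and 3 buy protection against a single extra reversal in any given subproblem. The escape uses two liberties, however. The scientist tolerates some inefficiency in subproblems, and she remembers what she used to believe. Is the first liberty enough?

## 0.8 No Way Out Without Memory

A rule of theory choice is often supposed to say what to believe on the present evidence, regardless of one's earlier opinions. Such a rule is a memoryless method. By proposition 1, lack of memory by itself costs no retractions when there are finitely many demonic sequences.

Let us be lenient with such methods. Ignore subproblems altogether, and say that a solution *wastes at most $d$ reversals* if each of its output sequences in the original problem has a demonic subsequence that omits at most $d$ terms. The case $d=0$ is the analogue, for methods that give single answers, of Genin and Kelly's reversal optimality.

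**Proposition 6 (Memoryless Price Theorem)** *Let $k\ge3$ and $n\ge2$ be finite.*

*(a) Every problem with at most $k$ answers and $r(P)\le n$ has a memoryless solution that wastes no reversals and retracts fewer than $4(k-1)^{\lfloor n/2\rfloor}$ times.*

*(b) Let $d\ge0$ be an integer with $m=\lfloor n/2\rfloor-d>d$. There is a problem on a finite $T_0$ space, with at most $k$ answers and $r(P)\le n$, in which every memoryless solution that wastes at most $d$ reversals can be made to retract the true answer at least*

$$\frac{(k-1)^{m-d}}{(d+1)\binom md^2}$$

*times.*

For $d=0$, the two bounds agree to within a factor of four. For fixed $k$ and $d=o(n)$, the worst-case price is still $(k-1)^{n/2-o(n)}$. Even a small linear allowance leaves it exponential. Take $k=3$ and $n=34d$ with $d\ge1$, so that $m=16d$. Since $\binom{16d}{d}^2\le(16e)^{2d}<2^{11d}$ and $d+1\le2^d$, every memoryless solution either wastes more than $d$ reversals or can be made to retract the truth $8^d$ times. Yet $34d$ retractions suffice to solve the problem.

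Here is the idea. Picture a grid of one-way streets. The same answer $A$ is true all along each row. Each column begins and ends with a long sequence of answers peculiar to it. At a crossing, a memoryless scientist cannot tell whether she arrived by the row or by the column.

To avoid retractions along the rows, she must say $A$ at most crossings. Then there is a column at all of whose crossings she says $A$, and nature drives her along it. Nature could have *forced* those occurrences of $A$ only by leaving that column for a later one, which has a different ending. If the beginnings and endings come from a deletion code, a few omissions cannot conceal the difference.

## 0.9 Conclusion: Ockham's Bill

For finite $k\ge3$ and $n\ge2$, the worst-case cost of avoiding needless reversals in a $k$-answer problem solvable with $n$ retractions is as follows.

| Needless reversals are forbidden | Arbitrary methods | Memoryless methods |
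|---|---|---|
| in every subproblem | exactly $\sum_{i=1}^n(k-1)^i$ | exactly $\sum_{i=1}^n(k-1)^i$ |
| in the original problem only | exactly $n$ | $(k-1)^{\lfloor n/2\rfloor}$, within a factor of 4 |

These are worst cases over problems, and they concern deterministic methods. The lower bound in the bottom right corner uses non-Hausdorff spaces, and I make no such claim for metrizable ones.

Kelly's equivalence between simplicity and efficiency stands, but it depends heavily on free suspension of judgment. A defense of his razor by way of retractions must either restrict the problems it covers or let the scientist keep, for a while, an answer that she would no longer be permitted to adopt.

## 0.10 Bibliography

- de Jongh, D. and Parikh, R. (1977) "Well-Partial Orderings and Hierarchies", *Indagationes Mathematicae* 39: 195-207.
- Freivalds, R. and Smith, C. (1993) "On the Role of Procrastination in Machine Learning", *Information and Computation* 107: 237-271.
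- Genin, K. and Kelly, K. (2019) "Theory Choice, Theory Change, and Inductive Truth-Conduciveness", *Studia Logica* 107: 949-989.
- Higman, G. (1952) "Ordering by Divisibility in Abstract Algebras", *Proceedings of the London Mathematical Society* (3) 2: 326-336.
- Kelly, K. (2005) "Simplicity, Truth, and the Unending Game of Science", manuscript of December 12, Carnegie Mellon University.
- Kelly, K. (2007) "Ockham's Razor, Empirical Complexity, and Truth-Finding Efficiency", *Theoretical Computer Science* 383: 270-289.
- Kelly, K. and Mayo-Wilson, C. (2010) "Ockham Efficiency Theorem for Stochastic Empirical Methods", *Journal of Philosophical Logic* 39: 679-712.
- Kříž, I. and Thomas, R. (1990) "Ordinal Types in Ramsey Theory and Well-Partial-Ordering Theory", in *Mathematics of Ramsey Theory*, J. Nešetřil and V. Rödl, eds. Berlin: Springer.
- Levenshtein, V. (1966) "Binary Codes Capable of Correcting Deletions, Insertions, and Reversals", *Soviet Physics Doklady* 10: 707-710.
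- Luo, W. and Schulte, O. (2006) "Mind Change Efficient Learning", *Information and Computation* 204: 989-1011.
- Putnam, H. (1965) "Trial and Error Predicates and the Solution to a Problem of Mostowski", *Journal of Symbolic Logic* 30: 49-57.
- Schulte, O. (1999) "Means-Ends Epistemology", *The British Journal for the Philosophy of Science* 50: 1-31.

## 0.11 Appendix: Proofs

A sequence in a partial order is *bad* if no term is $\le$ a later term. Suppose that $X$ has no infinite bad sequence. Rank its finite bad sequences by letting $\operatorname{rk}(z)$ be the least ordinal above the ranks of all one-term bad extensions of $z$. Let $o(X)$ be the rank of the empty sequence. This is the maximal order type of $X$ (see Kříž and Thomas 1990). It follows from the definition that

$$o(X)=\sup_{x\in X}\bigl(o(\{y\in X:x\not\le y\})+1\bigr),\tag{1}$$

and that $o(X)\le o(Y)$ if there is a map $f:X\to Y$ such that $f(x)\le f(x')$ implies $x\le x'$.

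I use the following published results.

- The finite words over a finite alphabet, ordered by subsequence, have no infinite bad sequence (Higman 1952).
- For an alphabet of $j\ge1$ letters, that order has $o=\omega^{\omega^{j-1}}$. Also, if $X$ and $Y$ have no infinite bad sequences, neither does the componentwise order $X\times Y$, and $o(X\times Y)$ is the natural product of $o(X)$ and $o(Y)$ (de Jongh and Parikh 1977).

Recall also that $\gamma\oplus\rho$ is the least ordinal above all $\gamma'\oplus\rho$ with $\gamma'<\gamma$ and all $\gamma\oplus\rho'$ with $\rho'<\rho$.

Define closed sets by

$$F_{()}=\Omega,\qquad F_{(A_1,\dots,A_m)}=\operatorname{cl}\bigl(A_1\cap F_{(A_2,\dots,A_m)}\bigr).$$

**Lemma 1** *In a solvable problem:*

*(a) $\sigma\in D(E)$ if and only if $E$ meets $F_\sigma$. If $\sigma\notin D(E)$, some solution to the subproblem $E$ never produces a sequence $\ge\sigma$.*

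*(b) If $E\supseteq E_1\supseteq\cdots\supseteq E_m$ and each $A_i$ is Ockham at $E_i$, then $A_1*\cdots*A_m\in D(E)$.*

*(c) The efficient solutions are the Ockham solutions.*

**Proof.** (a) Let $\sigma=(A_1,\dots,A_m)$. Write $F_i=F_{(A_i,\dots,A_m)}$ and $F_{m+1}=\Omega$, so that $F_1\subseteq\cdots\subseteq F_{m+1}$.

Suppose that $E$ meets $F_1$. Being open, it contains some $w\in A_1\cap F_2$. Nature presents information for $w$ until the scientist says $A_1$, and wins if that never happens. If it does happen, the current state meets $F_2$, and nature repeats the procedure. After $A_m$ is produced, she completes an information sequence for any remaining world. So $\sigma\in D(E)$.

Suppose that $E$ misses $F_1$. For a state $G\subseteq E$, let $i(G)\le m$ be the greatest $i$ such that $G$ misses $F_i$. This index cannot decrease as $G$ shrinks. Take a solution to the subproblem, and replace its output with "?" whenever it says $A_{i(G)}$ in state $G$.

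Along an information sequence for $w$, the index stabilizes at some $i$. Then $w\notin F_i$, and $w\in F_{i+1}$ because $F_{i+1}$ is closed. Hence $w\notin A_i$, so the modified method still converges to the truth. If it produced $A_1,\dots,A_m$ at descending states $G_1,\dots,G_m$, induction would give $i(G_j)>j$ for each $j$. That is impossible for $j=m$. So this solution avoids $\sigma$, and $\sigma\notin D(E)$.

(b) By backward induction, $A_i*\cdots*A_m\in D(E_i)\subseteq D(E)$.

(c) By (b), an Ockham solution produces only demonic sequences in each subproblem, and any solution can be forced through these. Conversely, suppose that a solution says $A$ at $E$, where $\sigma\in D(E)$ but $A*\sigma\notin D(E)$. Nature can go on to force $\sigma$. So the solution produces a sequence $\ge A*\sigma$ in that subproblem, which by (a) some other solution avoids. $\dashv$

**Lemma 2** *In a solvable problem with finitely many answers, each world $w$ lies in a state $U_w$ such that, whenever $w\in E\subseteq U_w$, we have $D(E)=D(U_w)$ and $Q(w)$ is Ockham at $E$.*

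**Proof.** An infinite, strictly descending chain of downward-closed sets would yield an infinite bad sequence. So, by Higman's theorem, we can choose $U_w\ni w$ with $D(U_w)$ minimal. This gives the equality. If $\sigma\in D(U_w)$, it follows that every neighborhood of $w$ meets $F_\sigma$. Hence $w\in Q(w)\cap F_\sigma\subseteq F_{Q(w)*\sigma}$, and so $Q(w)*\sigma\in D(E)$. $\dashv$

**Proof of proposition 1.** Each one-term sequence is demonic, so there are finitely many answers. If $A$ is Ockham at $E$, then every longest member of $D(E)$ begins with $A$, since otherwise prefixing $A$ would lengthen it. In particular, the Ockham answer is unique when it exists.

Forcing a sequence of length $\ell$ forces $\ell-1$ retractions. For the converse, let a method say $A$ at $E$ if all the longest members of $D(E)$ begin with $A$, and say "?" if there is no such answer. It is a solution by lemma 2. It can retract only when the greatest length in $D(E)$ falls, and that length is always at least one. So $r(P)=\ell-1$.

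Next, let a method say the Ockham answer when there is one, and "?" otherwise. This is also a solution by lemma 2. If $A$ is Ockham at $E$, then prefixing $A$ is a bijection from the members of $D(E)$ that do not begin with $A$, including the empty sequence, onto those that do. Hence

$$|D(E)|=2j,\quad\text{where $j$ members of $D(E)$ begin with $A$.}\tag{2}$$

Here $1\le j\le s$. The output depends only on $D(E)$, so each retraction strictly shrinks $D(E)$. Successive retractions therefore start from strictly decreasing values of $j$. None starts from $j=1$, because every $D(E)$ has at least two members. So there are at most $s-1$ retractions. $\dashv$

The next three lower bounds share a construction. A *machine* is a directed graph with no cycles or infinite paths, in which some vertices are labelled with answers. It has a labelled start vertex, and each unlabelled vertex has a successor. A world is an infinite run from the start. At each step the run either follows an edge or, if its vertex is labelled, may stay put. Each world eventually rests at a labelled vertex, whose label is its answer.

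The topology is generated by the *fans*, each of which consists of the worlds that extend a given finite run. It is metrizable. The *label sequence* of a path is obtained by omitting unlabelled vertices and merging repetitions.

**Lemma 3** *A machine problem is solvable. If $E$ is a fan whose run ends at $v$, then $D(E)$ consists of the sequences that map into label sequences of paths from $v$. Moreover, suppose that ordinals $\le\alpha$ can be assigned to the labelled vertices so that they never increase along a path and decrease whenever the label changes. Then $r(P)\le\alpha$.*

**Proof.** Given a state, take the longest initial run, possibly infinite, common to its worlds. Output the label of the last labelled vertex on that run. This method is a solution, and the ordinal assigned to that vertex is a counter for it.

For the claim about $D(E)$, we show by induction on $m$ that $E$ meets $F_{(A_1,\dots,A_m)}$ just in case some path from $v$ visits vertices labelled $A_1,\dots,A_m$ in order. The case $m=0$ is trivial. Let $\tau=(A_2,\dots,A_m)$.

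If $E$ meets $F_{(A_1,\dots,A_m)}$, it contains some $w\in A_1\cap F_\tau$. This world rests at a vertex $u$ that is labelled $A_1$ and reachable from $v$. Apply the induction hypothesis to a fan around $w$ that ends at $u$.

Conversely, given such a path, let $w\in E$ follow it to the designated vertex labelled $A_1$ and rest there. By the induction hypothesis, all sufficiently small fans around $w$ meet the closed set $F_\tau$. So $w\in A_1\cap F_\tau$. $\dashv$

Given a solution, say that a history is *settled at* a labelled vertex $v$ if its last state is a fan ending at $v$ and the solution outputs the label of $v$. Whenever nature has presented a fan ending at $v$, she can reach a settled history by resting there long enough.

**Proof of proposition 2.** (a) List the nonempty members of $L$ that do not begin with $A$ as $\sigma_1,\dots,\sigma_N$, in order of nonincreasing length. The other members of $L$ are $()$, $(A)$, and the sequences $A*\sigma_i$. So $N=|L|/2-1=s-1$.

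Take vertices $a_0,\dots,a_N$ labelled $A$, with $a_0$ as the start. For $1\le i\le N$, add an unlabelled vertex $x_i$ and edges $a_{i-1}\to x_i\to a_i$. Add also an edge from $x_i$ to the beginning of a fresh path labelled $\sigma_i$. The graph is finite, so the worlds form a countable, closed subset of a compact sequence space. By lemma 3, $D(\Omega)=L$.

At a fan ending at $x_i$, the demonic sequences are those that map into $\sigma_i$, into $(A)$, or into some $A*\sigma_j$ with $j>i$. The sequence $A*\sigma_i$ is longer than the first two. It is distinct from each of the others and at least as long. So $\sigma_i$ is demonic there and $A*\sigma_i$ is not. Thus $A$ is not Ockham at $x_i$.

Given an Ockham solution, nature settles at $a_0$, moves through $x_1$, settles at $a_1$, and so on, finally resting at $a_N$. The solution retracts $A$ at each $x_i$, and $A$ is true in the world presented.

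(b) If $r(P)\le n$, then no demonic sequence is longer than $n+1$. At most $\sum_{i=0}^n(k-1)^i$ such sequences begin with a given answer, so proposition 1 gives the upper bound.

For the lower bound, let $L$ consist of all sequences over $k$ answers of length at most $n$, together with those of length $n+1$ that begin with $A$. Apply (a). Then $N=\sum_{i=1}^n(k-1)^i$, and $r(P)=n$ by proposition 1. $\dashv$

**Lemma 4** *Let $W_k$ be the set of answer sequences over $k\ge2$ answers. Then $o(W_k)\le\theta_k$. If $D'\subsetneq D\subseteq W_k$ are downward closed, then $o(D')<o(D)$.*

**Proof.** For the second claim, pick $x\in D\setminus D'$. Then $D'\subseteq\{y\in D:x\not\le y\}$, and (1) applies.

For the first, use induction on $k$. Fix a nonempty $x=(A_1,\dots,A_m)$ and suppose that $x\not\le y$. Let $y_1$ be the longest prefix of $y$ that omits $A_1$. Let $y_2$ be the longest prefix of the remainder that omits $A_2$, and continue through $y_m$. Nothing is left over. For otherwise the successive remainders would begin with $A_1,\dots,A_m$, at strictly increasing positions because $A_i\ne A_{i+1}$, and we would have $x\le y$.

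Thus $y\mapsto(y_1,\dots,y_m)$ maps $\{y:x\not\le y\}$ into a product of $m$ copies of $W_{k-1}$. If $y_i\le y_i'$ for all $i$, then $y\le y'$. So $o(\{y:x\not\le y\})$ is finite when $k=2$, since $W_1$ is finite, and is at most $\omega^{\omega^{k-3}\cdot m}$ when $k\ge3$. In both cases it is below the limit ordinal $\theta_k$. Apply (1). $\dashv$

**Proof of proposition 3.** *Upper bound.* Let $M$ be a solution with counter $c\le\omega+\beta$. Let $M'$ copy $M$ when $M$ gives an Ockham answer, and say "?" otherwise. By lemma 2, $M'$ is an Ockham solution.

Let history $e$ end in state $E$. If $c(e)$ is finite, then no member of $D(E)$ is longer than $c(e)+1$, so $D(E)$ is finite. Define

$$c'(e)=\begin{cases}\omega+\bigl(o(D(E))\oplus\gamma\bigr)&\text{if }c(e)=\omega+\gamma,\\ c(e)+|D(E)|&\text{if }c(e)\text{ is finite.}\end{cases}$$

By lemma 4, $c'$ never increases, and it decreases whenever $c$ decreases or $D(E)$ strictly shrinks. When $M'$ retracts an answer, either $M$ retracts it too or it has ceased to be Ockham, in which case $D(E)$ has strictly shrunk. So $c'$ is a counter for $M'$. Its values are at most $\omega+(\theta_k\oplus\beta)$, which equals $\theta_k\oplus\beta$ because $\theta_k\ge\omega^2$.

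*Lower bound.* Fix distinct answers $A,B,C$ among the $k$. Let $V$ be the set of all finite words, with repetitions allowed, over the $k-1$ answers other than $C$. Then $o(V)=\theta_k$. For $u=u_1\cdots u_m\in V$, define the answer sequence

$$\sigma_u=(C,u_1,C,\dots,C,u_m,C).$$

Deleting the occurrences of $C$ shows that $\sigma_u\le\sigma_v$ implies $u\le v$.

Build a machine with a vertex $(\gamma,z,X)$, labelled $X$, for each $\gamma\le\beta$, each finite bad sequence $z$ in $V$, and each $X\in\{A,B\}$. The start is $(\beta,(),A)$. There are two kinds of move from $(\gamma,z,X)$.

1. For each $\gamma'<\gamma$, an edge leads to $(\gamma',z,X')$, where $X'$ is the other member of $\{A,B\}$.
2. For each $u$ such that the extension $z^\frown u$ is bad, an edge leads to a fresh unlabelled vertex $x$. From $x$, one edge leads to $(\gamma,z^\frown u,X)$, and another leads to the beginning of a fresh path labelled $\sigma_u$.

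There is no infinite path, by Higman's theorem and the well-ordering of the ordinals. If $\beta$ is countable, so are the graph and the set of worlds. Assign $\omega+\gamma$ to $(\gamma,z,X)$, and assign to each vertex on a path $\sigma_u$ the number of vertices after it. By lemma 3, $r(P)\le\omega+\beta$.

I claim that $X$ is not Ockham at the vertex $x$ of a move of the second kind. The sequence $\sigma_u$ is demonic there. Each label sequence from $x$ has one of the following forms:

- a prefix of $\sigma_u$;
- a sequence $\tau$ over $\{A,B\}$;
- such a $\tau$ followed by a prefix of some $\sigma_v$, where $u\not\le v$.

The sequence $X*\sigma_u$ is too long to map into the first. It cannot map into the second, which omits $C$. If it mapped into the third, the initial $C$ of $\sigma_u$ would land beyond $\tau$, giving $\sigma_u\le\sigma_v$ and hence $u\le v$. This proves the claim.

Now let an Ockham solution have counter $c$. We show by induction on $\operatorname{rk}(z)\oplus\gamma$ that

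$$c(e)\ge\operatorname{rk}(z)\oplus\gamma\quad\text{whenever $e$ is settled at }(\gamma,z,X).$$

From $e$, nature can make any move of the first kind and settle again. The label changes, so the solution retracts. Hence $c(e)>\operatorname{rk}(z)\oplus\gamma'$ for all $\gamma'<\gamma$.

She can also make any move of the second kind and settle at $(\gamma,z^\frown u,X)$. By the claim, the solution retracts at $x$. Hence $c(e)>\operatorname{rk}(z^\frown u)\oplus\gamma$ for every bad extension $z^\frown u$. Each ordinal below $\operatorname{rk}(z)$ is at most the rank of some such extension. The recursive description of $\oplus$ therefore completes the induction.

Settling at the start vertex gives $r_O(P)\ge o(V)\oplus\beta=\theta_k\oplus\beta$. $\dashv$

**Proof of proposition 4.** Take vertices $a_\xi$ labelled $A$ for $\xi\le\lambda$, with $a_\lambda$ as the start. For each $\eta<\lambda$, take an unlabelled vertex $x_\eta$ and a vertex $b_\eta$ labelled with a new answer $B_\eta$. The edges are $a_\xi\to x_\eta$ for $\eta<\xi$, together with $x_\eta\to a_\eta$ and $x_\eta\to b_\eta$. Assigning one to each $a_\xi$ and zero to each $b_\eta$ shows that $r(P)\le1$.

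If $w$ rests at $v$, then every sufficiently small state around $w$ lies between two fans ending at $v$. So by lemma 3, $Q(w)$ is Ockham at that state. Hence any solution becomes an Ockham solution when its non-Ockham answers are replaced with "?".

At $x_\eta$, the sequence $(B_\eta)$ is demonic and $(A,B_\eta)$ is not. So nature can pass from a history settled at $a_\xi$ to one settled at any $a_\eta$ with $\eta<\xi$, forcing an Ockham solution to retract on the way. By induction, any counter for such a solution is at least $\xi$ at histories settled at $a_\xi$. $\dashv$

**Proof of proposition 5.** Let $M$ have counter $c\le\alpha$. Let $M'$ copy $M$ whenever $M$ gives an Ockham answer. At other stages, let $M'$ repeat its previous output, or say "?" if it has none. By lemma 2, $M'$ is a solution.

Give $M'$ the counter whose value is that of $c$ at the latest copying stage, or $\alpha$ if there has been none. If $M'$ retracts, then $M$ has given different answers at two consecutive copying stages, so this counter decreases.

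By lemma 1(b), the answers copied from any stage onward form a sequence that is demonic at that stage's state. The only other answer produced in that subproblem is the one inherited on entry, and in the original problem there is none. $\dashv$

**Proof of proposition 6(a).** Fix states $U_w$ as in lemma 2. A *trail to $E$* is a finite, nonempty sequence of worlds $w_1,\dots,w_t$ such that $w_{i+1}\in U_{w_i}$ for $i<t$ and $E\subseteq U_{w_t}$. Let $H(E)$ consist of the empty sequence and all sequences that map into $Q(w_1)*\cdots*Q(w_t)$ for some trail to $E$. The set $H(E)$ is downward closed, and it can only grow as $E$ shrinks.

Along a trail, $D(U_{w_{i+1}})=D(U_{w_{i+1}}\cap U_{w_i})\subseteq D(U_{w_i})$, and $Q(w_i)$ is Ockham at $U_{w_i}$. Backward induction along the trail therefore gives

$$H(E)*D(E)\subseteq D(\Omega).\tag{3}$$

In particular, $H(E)$ is finite.

Call $A$ *entrenched* at $E$ if $H(E)*A\subseteq H(E)$. If $w\in E\subseteq U_w$, then $Q(w)$ is entrenched at $E$, because $(w)$ is a trail to $E$ and any trail to $E$ can be extended by $w$. The mirror image of the proof of proposition 1 shows that an entrenched answer is unique. It also shows that $|H(E)|$ is then twice the number of members of $H(E)$ that end in that answer.

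Let $p=\lfloor n/2\rfloor$. Call $E$ *early* if $D(E)$ has a member of length at least $p+2$, and *late* otherwise. Along any history, the early states precede the late ones. At an early state, output the entrenched answer. At a late state, output the Ockham answer. If the required answer does not exist, output "?". This memoryless method says $Q(w)$ whenever $w\in E\subseteq U_w$, so it is a solution.

Consider a history, and let $E$ be its last early state. By forward induction, the early outputs form a member of $H(E)$. By lemma 1(b), the late outputs form a member of $D(E)$. So the whole output sequence is demonic, by (3). If there is no early state, lemma 1(b) alone suffices. Thus no reversals are wasted.

At a late state, the members of $D(E)$ have length at most $p+1$. At an early state, (3) shows that each $h\in H(E)$ satisfies $|h|+(p+2)-1\le n+1$, so again $|h|\le p+1$. Let $T=\sum_{i=0}^p(k-1)^i$. By (2) and its mirror image, answers are given at no more than $T$ early values of $|H(E)|$ and $T$ late values of $|D(E)|$. Along a history, each such value occupies an interval of stages on which the output is constant. So there are at most $2T<4(k-1)^p$ retractions. $\dashv$

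**Proof of proposition 6(b).** In this proof, subsequences need not be reduced. Fix distinct answers $A$ and $B$.

*The code.* There are $(k-1)^m$ answer sequences of length $m$ that do not begin with $A$. Each shares a subsequence of length $m-d$ with at most $\binom md^2(k-1)^d$ of them. To see this, choose the shared positions in both sequences, and then fill the other $d$ positions from left to right, with at most $k-1$ choices for each. Greedy selection therefore yields such sequences $\sigma_1,\dots,\sigma_N$, no two of which share a subsequence of length $m-d$, with

$$N\ge\frac{(k-1)^{m-d}}{\binom md^2}.$$

Let $\tau_i$ be the reverse of $\sigma_i$. Let $\mu=(A,B,A,\dots,B,A)$ have length $2d+1$, and put $y_{ij}=\tau_i*\mu*\sigma_j$. No merging occurs, so each $y_{ij}$ has length $2m+2d+1$.

*The grid.* For $1\le i\le N$, column $i$ is a directed path of $2m+d$ worlds. The first $m$ are labelled by $\tau_i$, the next $d$ are labelled $B$, and the last $m$ are labelled by $\sigma_i$. For $1-m\le t\le m+d$, write $b_{t,i}$ for the world in position $m+t$, and give it *height* $t$.

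For $1\le t\le d+1$, row $t$ is a directed path $a_{t,0}\to\cdots\to a_{t,N}$ of worlds labelled $A$, all of height $t-\frac12$. At the crossing of row $t$ and column $i$, add the edges

$$a_{t,i-1}\to b_{t,i}\qquad\text{and}\qquad b_{t-1,i}\to a_{t,i}.$$

Each edge either increases height or advances along a row, so reachability is a partial order. Let the open sets be those closed under reachability, and write ${\uparrow}w$ for the set of worlds reachable from $w$, including $w$. The answer true in a world is its label.

An information sequence for $w$ is eventually constant at ${\uparrow}w$. So the problem is solvable, and every memoryless solution says $Q(w)$ at ${\uparrow}w$. The closure of a set consists of the worlds from which it can be reached. Hence, by lemma 1, the demonic sequences are those that map into label sequences of paths.

*The demonic sequences.* The worlds of height $\le0$ on a path lie in a single column, and so do those of height $\ge d+1$. Reading labels by height shows that every label sequence maps into some $y_{ij}$. So $r(P)\le2m+2d\le n$, by proposition 1.

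A path that meets no row has at most $2m+d$ worlds. A path that omits all heights $\le0$, or all heights $\ge d+1$, has a label sequence of length at most $m+2d+1\le2m+d$. Any other path starts at height $\le0$ in some column $i$, meets a row, and ends at height $\ge d+1$ in some column $j$. Then $i<j$, because the second subscript never decreases along an edge and increases whenever a path leaves a row. Therefore:

$$\text{each demonic sequence longer than $2m+d$ maps into some $y_{ij}$ with $i<j$.}\tag{4}$$

*Along the rows.* Let $M$ be a memoryless solution that always retracts the true answer fewer than $N/(d+1)$ times. It suffices to show that $M$ wastes more than $d$ reversals. Define the crossing states

$$E_{t,i}={\uparrow}a_{t,i}\cup{\uparrow}b_{t,i}\qquad(1\le t\le d+1,\ 1\le i\le N).$$

Each $E_{t,i}$ is contained both in ${\uparrow}a_{t,i-1}$ and in ${\uparrow}b_{t-1,i}$. So in the world $a_{t,N}$, where $A$ is true, nature can present

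$$\Omega,\ {\uparrow}a_{t,0},\ E_{t,1},\ {\uparrow}a_{t,1},\ \dots,\ E_{t,N},\ {\uparrow}a_{t,N}.$$

On this history, $M$ retracts $A$ once for each $i$ with $M(E_{t,i})\ne A$. So each of the $d+1$ rows has fewer than $N/(d+1)$ such crossings. Hence some column $h$ has $M(E_{t,h})=A$ for every $t$.

*Along the column.* Let nature present the states ${\uparrow}w$ for the successive worlds $w$ of column $h$, inserting $E_{t,h}$ between ${\uparrow}b_{t-1,h}$ and ${\uparrow}b_{t,h}$ for $1\le t\le d+1$. Then $y_{hh}$ is a subsequence of the output sequence of $M$.

Suppose that $M$ wastes at most $d$ reversals. Then some subsequence $\rho$ of $y_{hh}$, of length at least $2m+d+1$, is also a subsequence of a demonic sequence. By (4), $\rho$ is a subsequence of some $y_{ij}$ with $i<j$.

Since $\rho$ omits at most $d$ terms from each of $y_{hh}$ and $y_{ij}$, its first $m-d$ terms lie within the first $m$ positions of both. They form a common subsequence of $\tau_h$ and $\tau_i$, so $h=i$. Likewise, its last $m-d$ terms form a common subsequence of $\sigma_h$ and $\sigma_j$, so $h=j$. This contradicts $i<j$. $\dashv$
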